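# Robust Model Reductions for Rough Magnetizable Piezoelectric Beams: Sharp Thresholds for the Material and the Mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order-reduction Finite Difference scheme is known to preserve, uniformly in the mesh size, the exponential stability of a homogeneous magnetizable piezoelectric beam with two boundary controllers. We prove that this remains true on uniform meshes, for all positive gains, when the material matrices are bounded, uniformly positive definite, and in the integral Zygmund class. The scheme uses cell averages of the coefficients. The class contains all functions of bounded variation and some nowhere differentiable ones, and its modulus of smoothness is optimal. If the cell lengths differ from their mean $h$ by at most $\varepsilon h$, with $\varepsilon\le1/2$, the decay rate is at least $c\exp(-C\varepsilon V_h)$, where $V_h$ is the variation of the matrix impedance at scale $h$. Conversely, uniform stability over all such meshes forces $\varepsilon V_h$ to stay bounded, provided that the coefficients are Hölder continuous at the clamped end, the coupling is nonzero there, and the roughness is not concentrated there. For a Weierstrass profile, the admissible distortion of a mesh with $N$ cells is exactly $O((\log N)^{-1/2})$.

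## 1. Introduction

Piezoelectric devices are often layered or graded, and their material parameters may vary on scales finer than any computational mesh. A reduced model used for feedback design should retain the exponential decay of the closed loop as the mesh is refined. This paper studies how rough the material and how irregular the mesh may be before this property is lost.

Let $v(x,t)$ be the longitudinal displacement and $p(x,t)$ the accumulated charge of a beam that is clamped at $x=0$ and controlled at $x=L$. Put
$$
C_1=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad C_2=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix},\qquad C_3=\begin{bmatrix}k_1&0\\0&k_2\end{bmatrix}.
$$
The density $\rho$, permeability $\mu$, stiffness $\alpha$, impermittivity $\beta$ and piezoelectric coefficient $\gamma$ are measurable functions of $x$. The feedback gains $k_1,k_2$ are positive constants. In the variables $w=(\dot v,\dot p)$, $f=C_2(v_x,p_x)$ and $z=(w,f)$, the equations of motion are
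$$
M\dot z=Jz_x,\qquad w(0,t)=0,\qquad f(L,t)=-C_3w(L,t), \tag{1.1}
$$
where
$$
M=\begin{bmatrix}C_1&0\\0&C_2^{-1}\end{bmatrix},\qquad J=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
$$
The energy is $E(t)=\frac12\int_0^LMz\cdot z\,dx$.

We write $|\cdot|$ for the Euclidean and operator norms. We always assume that
$$
\Lambda^{-1}I\le M(x)\le\Lambda I\quad\text{a.e.} \tag{1.2}
$$
Except in Lemma 4.1 and Section 4.2, we also assume the *integral Zygmund condition*
$$
\int_r^{L-r}|M(x+r)-2M(x)+M(x-r)|\,dx\le A_0r,\qquad 0<r<L/2. \tag{1.3}
$$

The *impedance* $Z=Z(M)$ is the positive definite solution of $ZC_2^{-1}Z=C_1$, namely
$$
Z=C_1^{1/2}\big(C_1^{-1/2}C_2C_1^{-1/2}\big)^{1/2}C_1^{1/2}.
$$
Its variation at scale $h$ is
$$
V_h(a)=\frac1h\int_a^{L-h}|Z(x+h)-Z(x)|\,dx,\qquad V_h=V_h(0),
$$
with $V_h(a)=0$ if $a\ge L-h$. The quantity $V_h$ stays bounded along a sequence $h\to0$ exactly when $Z\in BV(0,L)$.

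### 1.1. Related Literature on the PDE Model

The constant-coefficient model is due to Morris and Özer [13]. Its exponential stability with two controllers was proved in [15], and explicit rates were given in [14].

For scalar waves with rough coefficients, Castro and Zuazua [6] showed that Hölder continuity does not ensure observability. Fanelli and Zuazua [10] proved observability under an integral Zygmund condition, thereby going beyond the classical $BV$ hypothesis. Their proof uses the frequency-dependent smoothing of Colombini, De Giorgi and Spagnolo [7] and the corrected energy of Tarama [17]. Such energy estimates were extended to hyperbolic systems in [8]. The link between bounded fundamental matrices and exponential stability is developed in [18].

### 1.2. Related Literature on Model Reductions

Standard discretizations of boundary-damped waves lose uniform stability [3]. One remedy is the mixed finite element method [3, 5], which in one dimension corresponds to the order-reduction Finite Difference (ORFD) scheme of Liu and Guo [11]. Our starting point is the following result of Aydın, Özer and Walterman.

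**Theorem 1.1** ([2]). *Let the coefficients be positive constants, and set*
$$
\alpha_1=\alpha-\gamma^2\beta>0,\qquad \eta=\max\Big(\sqrt{\rho/\alpha_1},\sqrt{\mu/\beta}\Big)+\sqrt{\mu\gamma^2/\alpha_1}.
$$
*If*
$$
0<\delta<\frac1{2L}\min\left(\frac1\eta,\ \frac{2k_1\alpha_1}{\alpha_1\rho+k_1^2},\ \frac{4k_2\beta\alpha_1}{2\alpha_1\beta\mu+(\alpha+\gamma^2\beta)k_2^2}\right),
$$
*then on every uniform mesh the ORFD energy satisfies*
$$
E_h(t)\le\frac{1+\delta L\eta}{1-\delta L\eta}\,e^{-\delta(1-\delta L\eta)t}E_h(0).
$$

For the scalar equation with constant coefficients, Ervedoza [9] proved uniform observability on quasi-uniform meshes. Aydın [1] recently obtained it on arbitrary meshes and for Gauss collocation of every order.

The closest results with variable coefficients concern uniform meshes. Mora and Morris [12] treat port-Hamiltonian systems, including a piezoelectric beam, whose parameters $\theta$ are $C^1$ and satisfy multiplier conditions of the form $\theta-x\theta'>c\theta$. Baruah, Danumjaya, Kumar and Pani [4] treat semi-discrete and fully discrete scalar waves with a $C^1$ stiffness $a$. Without interior damping they require $a+xa'\ge c>0$.

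### 1.3. Our Contributions and Content

Consider a mesh with $N$ cells of lengths $h_j$, and put $h=L/N$. Its *distortion* is $\max_j|h_j/h-1|$. We say that the scheme *tolerates* a sequence $\varepsilon_N\in[0,1/2]$ if $E_h(t)\le Ce^{-\sigma t}E_h(0)$, with fixed $C,\sigma>0$, for all large $N$ and all $N$-cell meshes of distortion at most $\varepsilon_N$.

First, under (1.2) and (1.3), the scheme tolerates $(\varepsilon_N)$ whenever $\varepsilon_NV_h$ is bounded (Theorem 3.3). On uniform meshes, the uniform stability in Theorem 1.1 therefore extends to the whole integral Zygmund class. No differentiability, bounded variation, smallness or multiplier condition is needed. For homogeneous beams, the proof gives a larger exponent than Theorem 1.1, with a larger prefactor (Remark 3.4).

Second, the mesh condition is sharp. Suppose in addition that $M$ is Hölder continuous at $x=0$ and $\gamma(0)\ne0$. Then tolerance forces $\varepsilon_NV_h(a)$ to be bounded for every $a>0$ (Theorem 4.4). If the roughness is not concentrated at the clamp, this gives a necessary and sufficient condition (Corollary 4.5). In that case a fixed positive distortion, however small, is tolerated if and only if $Z\in BV$.

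Third, the material condition is sharp. The right side of (1.3) cannot be replaced by any nondecreasing $\varpi(r)$ with $\varpi(r)/r\to\infty$ as $r\to0$ (Theorem 4.7).

The stability proof adapts the ideas of [7, 10, 17]. The discrete problem requires a different corrector and a different smoothing length. At frequency $\omega$ this length is of order $\omega^{-1}+\omega h^2$, so it grows again beyond the mesh frequency. The converse compares the transfer matrices produced by moving a single node.

Section 2 introduces the scheme and its transfer matrices. Section 3 proves stability and convergence. Section 4 proves the two sharpness results, and Section 5 concludes.

## 2. Model Reduction by Order Reduction-based Finite Differences (ORFD)

Let $0=x_0<\dots<x_N=L$ and $I_j=(x_{j-1},x_j)$. Define
$$
M_j=\frac1{h_j}\int_{I_j}M\,dx,\qquad z_{j-\frac12}=\frac{z_{j-1}+z_j}2.
$$
The scheme for the nodal values $z_j=(w_j,f_j)$ is
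$$
M_j\dot z_{j-\frac12}=J\,\frac{z_j-z_{j-1}}{h_j}\quad(1\le j\le N),\qquad w_0=0,\qquad f_N=-C_3w_N. \tag{2.1}
$$
For constant coefficients and a uniform mesh, this is the scheme of [2], written with $f$ in place of $(v_x,p_x)$. Its energy is
$$
E_h=\tfrac12\|z\|_h^2,\qquad \|z\|_h^2=\sum_{j=1}^Nh_jM_jz_{j-\frac12}\cdot z_{j-\frac12}.
$$
For complex vectors, the dot denotes the Hermitian product. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $L,\Lambda,A_0,k_1,k_2$.

**Lemma 2.1.** *The scheme (2.1) is a linear ODE for the cell means $(z_{j-1/2})$, and $\dot E_h=-C_3w_N\cdot w_N$.*

*Proof.* The nodal vectors satisfying the boundary conditions form a space of dimension $4N$. If all means vanish, then $w_0=0$ gives $w_j=0$ for all $j$. Hence $f_N=0$, and so $f_j=0$ for all $j$. Thus the map from nodal vectors to means is bijective. The cell equations give
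$$
\dot E_h=\operatorname{Re}\sum_jJ(z_j-z_{j-1})\cdot z_{j-\frac12}=\operatorname{Re}(f_N\cdot w_N-f_0\cdot w_0), \tag{2.2}
$$
and the boundary conditions complete the proof. ∎

We denote the generator of this ODE by $\mathcal A_h$.

### 2.1. Transfer Matrices and Modal Amplitudes

Put
$$
\Sigma=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \mathcal C(B)=(I-B)^{-1}(I+B).
$$
The function $z_j(t)=e^{\mathrm i\omega t}(\mathrm iu_j,f_j)$ satisfies the cell equations in (2.1) exactly when $y_j=(u_j,f_j)$ satisfies
$$
y_j=T_jy_{j-1},\qquad T_j=\mathcal C(s_j\Sigma M_j),\qquad s_j=\omega h_j/2. \tag{2.3}
$$
In that case $y_{j-1/2}=(I-s_j\Sigma M_j)^{-1}y_{j-1}$.

Each $T_j$ is the Cayley transform of a real Hamiltonian matrix, so it is symplectic. Every product $P$ of such matrices therefore satisfies
$$
\det P=1,\qquad |P^{-1}|=|P|. \tag{2.4}
$$

Let $\mathcal K$ be the compact convex set of matrices $M=\operatorname{diag}(C_1,C_2^{-1})$ with real symmetric blocks and $\Lambda^{-1}I\le M\le\Lambda I$. The maps $Z(M)$ and $S(M)=\operatorname{diag}(Z,Z^{-1})$ are smooth near $\mathcal K$.

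**Lemma 2.2.** *For $M\in\mathcal K$ there are an invertible matrix $\Phi$ and a matrix $D=\operatorname{diag}(\lambda_1,\lambda_2)$ such that*
$$
\Phi^TC_1\Phi=D,\qquad \Phi^TC_2\Phi=D^{-1},\qquad \Phi^TZ\Phi=I.
$$
*The eigenvalues of $D$ and $Z$ lie in $[\Lambda^{-1},\Lambda]$. The modal amplitudes $\xi=\Phi^Tf+\mathrm i\Phi^{-1}u\in\mathbb C^2$ of $y=(u,f)\in\mathbb R^4$ have the following properties.*

1. *One has $|\xi|^2=S(M)y\cdot y$.*
2. *The matrix $\Sigma M$ acts as $\xi\mapsto\mathrm iD\xi$.*
3. *The matrix $\mathcal C(s\Sigma M)$ multiplies $\xi_k$ by $\exp(2\mathrm i\arctan(s\lambda_k))$. In particular, it preserves the form $S(M)$.*

*Proof.* Diagonalize the two quadratic forms simultaneously and rescale the basis vectors. Then $(\Phi\Phi^T)^{-1}$ solves the equation defining $Z$. The numbers $\lambda_k^2$ are the eigenvalues of $C_2^{-1}C_1$. If $Ze=\zeta e$, then $\zeta^2C_2^{-1}e\cdot e=C_1e\cdot e$. These two facts give the bounds, and the three properties follow by substitution. ∎

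In particular, $|(I-s\Sigma M)^{-1}|\le C/(1+|s|)$. Since $\mathcal C(B)=2(I-B)^{-1}-I$, the resolvent identity gives
$$
|\mathcal C(s'\Sigma M')-\mathcal C(s''\Sigma M'')|\le\frac{C\,|s'M'-s''M''|}{(1+s)^2} \tag{2.5}
$$
for $M',M''\in\mathcal K$ and $s',s''\ge s/2>0$.

### 2.2. Smoothing of the Material Parameters

Extend $M$ by $I$ outside $(0,L)$. Fix a smooth, even, nonnegative function $\varphi$ supported in $[-1,1]$ with integral one. For $\ell>0$ define
$$
\varphi_\ell=\ell^{-1}\varphi(\cdot/\ell),\qquad m=M*\varphi_\ell,\qquad g=Z(m),\qquad q=|m''|+|m'|^2.
$$
Note that $m$ takes values in $\mathcal K$.

**Lemma 2.3.** *With norms taken on $\mathbb R$,*
$$
\|M-m\|_{L^1}\le C\ell,\qquad \|q\|_{L^1}+\|m'\|_{L^\infty}\le C/\ell, \tag{2.6}
$$
$$
\big\|g'-\ell^{-1}\big(Z(\cdot+\ell)-Z\big)\big\|_{L^1}\le C. \tag{2.7}
$$
*Moreover, $V_h\le C\log(2N)$.*

*Proof.* Let $\Delta_r^2M$ be the second difference in (1.3). For $r<L/2$, the extension contributes a bounded integrand on a set of measure at most $4r$. For $r\ge L/2$, use $\|\Delta_r^2M\|_{L^1}\le4\|M-I\|_{L^1}$. Thus $\|\Delta_r^2M\|_{L^1}\le C|r|$ for all $r$.

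The identities
$$
m-M=\tfrac12\int\varphi_\ell(r)\Delta_r^2M\,dr,\qquad m''=\tfrac12\int\varphi_\ell''(r)\Delta_r^2M\,dr
$$
give the required bounds on $\|m-M\|_{L^1}$ and $\|m''\|_{L^1}$. Integration by parts, entry by entry, gives $\|m'\|_{L^2}^2\le C\|m''\|_{L^1}$. The bound on $\|m'\|_{L^\infty}$ follows from (1.2). This proves (2.6).

Since $|g''|\le Cq$, the function $g'$ differs from $\ell^{-1}(g(\cdot+\ell)-g)$ by at most $C$ in $L^1$. Also $\|g-Z\|_{L^1}\le C\ell$. Together these prove (2.7).

Finally, let $\mathcal V(r)=r^{-1}\|M(\cdot+r)-M\|_{L^1}$. The bound on second differences gives $\mathcal V(r)\le\mathcal V(2r)+C$, and $\mathcal V(r)\le C$ for $r\ge L$. Hence $V_h\le C\mathcal V(h)\le C\log(2N)$. ∎

## 3. Exponential Stability and Convergence of the Model Reduction

### 3.1. Exponential Stability by a Frequency-Dependent Lyapunov Approach

Each transfer matrix preserves the form $S$ of its own cell. Estimating the change of $S$ from cell to cell would cost the total variation of $Z$, which may be infinite. The following corrector cancels this change to first order.

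**Lemma 3.1.** *Let $s>0$ and $\nu=s/(1+s)^2$. For $M\in\mathcal K$ and a symmetric $2\times2$ matrix $H$, there is a symmetric matrix $Y=Y(M,H)$, smooth in $M$ and linear in $H$, such that $T=\mathcal C(s\Sigma M)$ satisfies*
$$
T^TYT-Y=-\operatorname{diag}(H,-Z^{-1}HZ^{-1}),\qquad |Y|+|\partial_MY|\le C|H|/\nu. \tag{3.1}
$$

*Proof.* The matrix $B=Z^{-1}C_1=C_2^{-1}Z=\Phi D\Phi^{-1}$ has positive eigenvalues. Hence $UB+B^TU=H$ has a unique solution $U$. It is symmetric, smooth in $M$ and linear in $H$. Put
$$
A=\Sigma M,\qquad Y_0=\begin{bmatrix}0&UZ^{-1}\\Z^{-1}U&0\end{bmatrix},\qquad Y=\frac1{2s}(I-sA)^TY_0(I-sA).
$$
Since $(I-sA)T=I+sA$, we have $T^TYT-Y=Y_0A+A^TY_0$. Moreover,
$$
Y_0A=\operatorname{diag}(-UB,\ Z^{-1}UBZ^{-1}),
$$
which proves the identity. The bounds follow from the formula for $Y$ and the compactness of $\mathcal K$. ∎

**Lemma 3.2.** *On every mesh of distortion at most $\varepsilon\le1/2$,*
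$$
|T_k\cdots T_j|\le Ce^{C\varepsilon V_h}\qquad\text{for all }1\le j\le k\le N\text{ and }\omega\in\mathbb R.
$$

*Proof.* The case $\omega=0$ is trivial, and conjugation by $\operatorname{diag}(I,-I)$ changes the sign of $\omega$. So let $s=\omega h/2>0$ and $\nu=s/(1+s)^2$.

Apply Lemma 2.3 with $\ell=\lceil R/\nu\rceil h$, where $R\ge1$ is chosen below. Let $c_j$ be the midpoint of $I_j$, and let $c_0=-h/2$. Define
$$
m_j=m(c_j),\quad H_j=hg'(c_j),\quad S_j=S(m_j),\quad Y_j=Y(m_j,H_j),\quad Q_j=S_j+Y_j.
$$
By (2.6) and (3.1), $|Y_j|\le Ch/(\nu\ell)\le C/R$. Fix $R$ so large that $|Y_j|\le1/(2\Lambda)$. Then $cI\le Q_j\le CI$.

Let $\widetilde T_j=\mathcal C(s_j\Sigma m_j)$. The error estimate for the midpoint rule gives
$$
|M_j-m_j|\le h_j^{-1}\int_{I_j}|M-m|+h_j\int_{I_j}|m''|.
$$
Hence (2.5) and (2.6) imply
$$
\sum_j|T_j-\widetilde T_j|\le C\nu\,(\ell/h+h/\ell)\le C. \tag{3.2}
$$

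Put $S_j'=h\,(S\circ m)'(c_j)$. For $(M,H)=(m_j,H_j)$, the right side of the identity in (3.1) is $-S_j'$. Since $\widetilde T_j$ preserves $S_j$,
$$
\widetilde T_j^TQ_j\widetilde T_j-Q_{j-1}=\big[S_j-S_{j-1}-S_j'\big]+\big[\widetilde T_j^TY_j\widetilde T_j-Y_j+S_j'\big]+\big[Y_j-Y_{j-1}\big].
$$
We estimate the three brackets in turn.

- Since $|c_j-c_{j-1}-h|\le\varepsilon h$, Taylor's formula bounds the first by $C\varepsilon|H_j|+Ch\int_{c_{j-1}}^{c_j}q$.
- The second vanishes if $s_j=s$. By (2.5), it is at most $C\varepsilon\nu|Y_j|\le C\varepsilon|H_j|$.
- Differentiating $Y(m(x),hg'(x))$ bounds the third by $C(h/\nu)\int_{c_{j-1}}^{c_j}q$.

By (2.6), $(h/\nu)\|q\|_{L^1}\le C$. Since $\ell$ is an integer multiple of $h$, the triangle inequality gives
$$
\ell^{-1}\|Z(\cdot+\ell)-Z\|_{L^1}\le h^{-1}\|Z(\cdot+h)-Z\|_{L^1}\le V_h+C.
$$
Together with (2.7), this yields
$$
\sum_j|H_j|\le C\big(\|g'\|_{L^1}+h\|g''\|_{L^1}\big)\le C(1+V_h).
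$$

Combining these bounds with (3.2), we obtain
$$
T_j^TQ_jT_j\le(1+r_j)Q_{j-1},\qquad r_j\ge0,\qquad \sum_jr_j\le C+C\varepsilon V_h.
$$
Iterating this inequality proves the lemma. ∎

We use Wei's quantitative form of the Gearhart–Prüss theorem [19, Theorem 1.3]. Suppose that $\mathcal A$ generates a contraction semigroup on a complex Hilbert space, and that $\|(\mathrm i\omega-\mathcal A)z\|\ge\Psi\|z\|$ for all real $\omega$ and all $z\in D(\mathcal A)$. Then $\|e^{t\mathcal A}\|\le e^{\pi/2-\Psi t}$.

**Theorem 3.3 (Exponential Stability).** *Assume (1.2) and (1.3), and let $k_1,k_2>0$. On every mesh of distortion at most $\varepsilon\le1/2$, the solutions of (2.1) satisfy*
$$
E_h(t)\le e^{\pi}e^{-\sigma t}E_h(0),\qquad \sigma=c\,e^{-C\varepsilon V_h}. \tag{3.3}
$$
*Here $c$ and $C$ depend only on $L,\Lambda,A_0,k_1,k_2$. In particular, on uniform meshes the rate is independent of $h$.*

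*Proof.* Let $\Gamma\ge1$ be the bound in Lemma 3.2. The equation $(\mathrm i\omega-\mathcal A_h)z=F$, with cell values $F_j$, reads
$$
z_j-z_{j-1}=h_jJM_j\big(\mathrm i\omega z_{j-\frac12}-F_j\big). \tag{3.4}
$$
Write $z_j=(\mathrm iu_j,f_j)$ and $y_j=(u_j,f_j)\in\mathbb C^4$. Then $|y_j-T_jy_{j-1}|\le Ch_j|F_j|$. Solving backwards from $j=N$ and using (2.4), we get
$$
\|z\|_h\le C\max_j|y_j|\le C\Gamma\big(|z_N|+\|F\|_h\big).
$$
By Lemma 2.1 and the feedback law,
$$
|z_N|^2\le C\,C_3w_N\cdot w_N\le C\|F\|_h\|z\|_h.
$$
Young's inequality now gives $\|z\|_h\le C\Gamma^2\|F\|_h$, and Wei's theorem yields (3.3). ∎

**Remark 3.4 (Homogeneous beams).** For constant $M$, the proof is explicit on every mesh. Let $\lambda=\max_k\lambda_k$ and $|z|_M^2=Mz\cdot z$. Let $\kappa$ be the least number with $C_1+C_3C_2^{-1}C_3\le2\kappa C_3$. Then (3.4) gives $|z_{j-1}|_M\le|z_j|_M+\lambda h_j|F_j|_M$. The Volterra operator on $L^2(0,L)$ has norm $2L/\pi$, so
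$$
\|z\|_h\le\big(2\kappa L\|F\|_h\|z\|_h\big)^{1/2}+\frac{2L\lambda}{\pi}\|F\|_h.
$$
Hence the decay estimate in (3.3) holds with $\sigma^{-1}=L(\kappa+2\lambda/\pi)$.

To compare with Theorem 1.1, note that $\lambda$ is the norm of the triangular matrix with diagonal entries $\sqrt{\rho/\alpha_1}$, $\sqrt{\mu/\beta}$ and off-diagonal entry $\gamma\sqrt{\mu/\alpha_1}$. Thus $\lambda\le\eta$. The inequality
$$
C_2^{-1}\le\operatorname{diag}\Big(\frac2{\alpha_1},\ \frac{\alpha+\gamma^2\beta}{\alpha_1\beta}\Big)
$$
shows that $L\kappa<1/\delta$ for every $\delta$ allowed there. Therefore $\sigma>\delta/(1+\delta L\eta)>\delta(1-\delta L\eta)$.

**Remark 3.5 (Point values).** The averages $M_j$ may be replaced by any $\widehat M_j\in\mathcal K$ for which $\sum_j|\widehat M_j-M_j|$ is bounded, since this changes only the constant in (3.2). If $M$ has bounded pointwise variation, Theorem 3.3 therefore also holds with the values of $M$ at the nodes or midpoints.

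### 3.2. Convergence to the PDE Model as $h\to0$

Let $\mathcal Az=M^{-1}Jz_x$ on the $H^1$ functions that satisfy the boundary conditions in (1.1). This operator is dissipative in the energy norm, and direct integration shows that it is invertible. It therefore generates a contraction semigroup. Let $z_h$ be the function equal to $z_{j-1/2}$ on $I_j$, so that $E_h=\frac12\int_0^LMz_h\cdot z_h\,dx$.

**Theorem 3.6 (Convergence of Solutions and Energies).** *Under the assumptions of Theorem 3.3, let $z(t)=e^{t\mathcal A}z^0$ with $z^0\in D(\mathcal A^2)$, and let $z_j(0)=z^0(x_j)$. With $\sigma$ as in (3.3),*
$$
\|z_h(t)-z(t)\|_{L^2}\le Ch(1+t)e^{-\sigma t/2}\|z^0\|_{D(\mathcal A^2)},
$$
$$
|E_h(t)-E(t)|\le Ch(1+t)e^{-\sigma t}\|z^0\|_{D(\mathcal A^2)}^2.
$$

*Proof.* The errors $z_j(t)-z(x_j,t)$ vanish initially and satisfy (2.1) with the source terms
$$
\frac1{h_j}\int_{I_j}M(x)\Big(\dot z(x,t)-\frac{\dot z(x_{j-1},t)+\dot z(x_j,t)}2\Big)dx.
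$$
Their discrete norm is at most $Ch\|\dot z_x\|_{L^2}\le Ch\|\mathcal A^2z\|_{L^2}$. Duhamel's formula gives
$$
\|z_h(t)-z(t)\|_{L^2}\le Ch\|\mathcal Az(t)\|_{L^2}+Ch\int_0^te^{-\sigma(t-t')/2}\|\mathcal A^2z(t')\|_{L^2}\,dt'. \tag{3.5}
$$
First let $h\to0$ along uniform meshes. By (3.5) and density, $E(t)$ satisfies (3.3) with $\varepsilon=0$ for all initial data. Applying this decay to $\mathcal Az$ and $\mathcal A^2z$ in (3.5) proves the first estimate. The second follows from $|E_h-E|\le C\|z_h-z\|_{L^2}\|z_h+z\|_{L^2}$. ∎

## 4. Lack of Uniform Exponential Stability as $h\to0$

Both sharpness results rest on the following observation. Under uniform decay, a time-harmonic state cannot be large inside the beam and small at the controlled end.

**Lemma 4.1.** *Assume (1.2), and suppose that $E_h(t_*)\le E_h(0)/4$ for all solutions on a given mesh. Then every solution of (2.3) with $u_0=0$ satisfies*
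$$
\sum_jh_j|y_{j-\frac12}|^2\le Ct_*|y_N|^2,
$$
*where $C$ depends only on $\Lambda,k_1,k_2$.*

*Proof.* Let $z_j=(\mathrm iu_j,f_j)$ and $b=f_N+\mathrm iC_3u_N$. Let $\widetilde z(t)$ solve (2.1) with the same initial means as $z$. The difference $e^{\mathrm i\omega t}z-\widetilde z(t)=(\widehat w,\widehat f)$ has zero initial energy. It satisfies the cell equations, together with
$$
\widehat w_0=0,\qquad \widehat f_N=-C_3\widehat w_N+e^{\mathrm i\omega t}b.
$$
By (2.2), the derivative of its energy is at most $\frac14C_3^{-1}b\cdot b$. The triangle inequality at time $t_*$ gives $\|z\|_h\le\frac12\|z\|_h+C\sqrt{t_*}\,|y_N|$. ∎

### 4.1. The Admissible Distortion of the Mesh

In this subsection we fix
$$
s=\frac1{2\Lambda},\qquad \omega=\frac{2s}h.
$$
We start from the uniform mesh and move only odd nodes. Let $P_n(\tau)$ be the transfer matrix across $\mathcal D_n=((2n-2)h,2nh)$ when its middle node is moved by $\tau h$, where $|\tau|\le1/2$.

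Suppose for a moment that $M$ is constant. By Lemma 2.2, $P_n(\tau)$ then multiplies $\xi_k$ by $\exp(\mathrm i\psi_k(\tau^2))$, where $t_k=s\lambda_k\le1/2$ and
$$
\psi_k(r)=2\arctan\frac{2t_k}{1-t_k^2+t_k^2r},\qquad \psi_k'(r)=-\frac{4t_k^3}{4t_k^2+(1-t_k^2+t_k^2r)^2}. \tag{4.1}
$$
In particular, $-1/2\le\psi_k'\le-c$ on $[0,1/4]$.

For variable $M$, the matrices $P_n(\varepsilon)$ and $P_n(-\varepsilon)$ differ. The next lemma shows that these differences accumulate. Its first step combines two classical devices: the reachable sets behind the extremal norms of Rota and Strang [16], and the ellipsoid of inertia of a set.

**Lemma 4.2.** *Let $0<a<L$ and $0<\varepsilon\le1/2$. Let $\mathcal D_{n_0},\dots,\mathcal D_{n_1}$ be the double cells contained in $(a,L)$. Suppose that, for some $\Gamma\ge1$,*
$$
|P_n(\tau_n)\cdots P_{n_0}(\tau_{n_0})|\le\Gamma
$$
*for all $n_0\le n\le n_1$ and all displacements $\tau_{n_0},\dots,\tau_n\in\{-\varepsilon,0,\varepsilon\}$. Then $\varepsilon V_h(a)\le C(\Gamma)$, independently of $N$ and $\varepsilon$.*

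*Proof.* In this proof, constants may depend on $\Gamma$.

*Step 1: almost invariant ellipsoids.* Let $\mathcal B_{n_0-1}$ be the closed unit ball of $\mathbb R^4$, and define
$$
\mathcal B_n=\bigcup_{\tau\in\{-\varepsilon,0,\varepsilon\}}P_n(\tau)\mathcal B_{n-1},\qquad W_n=\int_{\mathcal B_n}yy^T\,dy.
$$
By (2.4), $\mathcal B_n$ lies between the balls of radii $1/\Gamma$ and $\Gamma$. Thus $cI\le W_n\le CI$. Since $\det P_n(\tau)=1$, a change of variables gives
$$
P_n(\tau)W_{n-1}P_n(\tau)^T\le W_n.
$$
The numbers $d_n=\log\det W_n-\log\det W_{n-1}$ are therefore nonnegative, and $\sum d_n\le C$. Relative to $W_n$, the matrix on the left has eigenvalues in $(0,1]$ whose product is $e^{-d_n}$. Hence it equals $W_n+O(d_n)$. Writing $W=W_{n-1}$, we conclude that
$$
GWG^T=W+O(d_n)\quad\text{for }G=P_n(0)^{-1}P_n(\varepsilon)\text{ and }G=P_n(-\varepsilon)^{-1}P_n(\varepsilon). \tag{4.2}
$$

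*Step 2: expansion of the transfer matrix.* Take $\ell=h$ in Lemma 2.3. At the center $x_*=(2n-1)h$ of $\mathcal D_n$, put
$$
A=s\Sigma m(x_*),\qquad A'=sh\Sigma m'(x_*),\qquad H_n=hg'(x_*),
$$
$$
e_n=h^{-1}\int_{\mathcal D_n}|M-m|+h\int_{\mathcal D_n}|m''|+|A'|^2.
$$
We have $h|m'(x_*)|\le\int_{\mathcal D_n}|m'|+h\int_{\mathcal D_n}|m''|$. Thus (2.6) and the Cauchy–Schwarz inequality give $\sum e_n\le C$.

By Taylor's formula, $P_n(\tau)=\mathcal C(B_2)\mathcal C(B_1)$ with
$$
B_1=(1+\tau)A-\tfrac{1-\tau^2}2A'+O(e_n),\qquad B_2=(1-\tau)A+\tfrac{1-\tau^2}2A'+O(e_n).
$$
Introduce the matrices
$$
\Theta_\tau=\mathcal C((1-\tau)A)\,\mathcal C((1+\tau)A),\qquad R_\tau=(I-(1-\tau)A)^{-1}(I-(1+\tau)A)^{-1},
$$
both of which are even in $\tau$. The derivative of $\mathcal C$ at $B$ in the direction $B'$ is $2(I-B)^{-1}B'(I-B)^{-1}$. All the resolvents involved are bounded, so the resolvent identity gives
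$$
P_n(\tau)=\Theta_\tau+(1-\tau^2)R_\tau\big[2(A'A-AA')-4\tau AA'A\big]R_\tau+O(e_n). \tag{4.3}
$$
Here the bracket is the expansion of
$$
(I-(1+\tau)A)A'(I+(1+\tau)A)-(I+(1-\tau)A)A'(I-(1-\tau)A).
$$

Now pass to the coordinates $(\Phi^{-1}u,\Phi^Tf)$ of Lemma 2.2 for $m(x_*)$, transforming $W$ by congruence. This change is symplectic and bounded, with bounded inverse. In these coordinates $A^T=-A$ and $\Theta_\tau^{-1}R_\tau=R_\tau^T$. Thus (4.3) yields
$$
P_n(0)^{-1}P_n(\varepsilon)=\Theta_0^{-1}\Theta_\varepsilon+O(\varepsilon|A'|+e_n), \tag{4.4}
$$
$$
P_n(-\varepsilon)^{-1}P_n(\varepsilon)=I+\varepsilon X+O(e_n),\qquad X=8(1-\varepsilon^2)(AR_\varepsilon)^TA'(AR_\varepsilon). \tag{4.5}
$$

*Step 3: extraction of the impedance.* In the new coordinates, $\Sigma$ multiplies $\xi$ by $\mathrm i$. Split each real matrix $B$ into its complex-linear and antilinear parts,
$$
B^\pm=\tfrac12(B\pm\Sigma B\Sigma^T).
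$$
Then $W^+\ge cI$, and $W^-$ acts as $\xi\mapsto\mathsf W\bar\xi$ for a complex matrix $\mathsf W$.

By (4.1), $\Theta_0^{-1}\Theta_\varepsilon$ multiplies $\xi_k$ by $e^{\mathrm i\theta_k}$, where $-\varepsilon^2/2\le\theta_k\le-c\varepsilon^2$. Conjugation by this rotation multiplies $\mathsf W_{kl}$ by $e^{\mathrm i(\theta_k+\theta_l)}$. Inserting (4.4) into (4.2) and taking antilinear parts therefore gives
$$
\varepsilon^2|W^-|\le C\big(d_n+e_n+\varepsilon|A'|\big). \tag{4.6}
$$

We shall twice use the inequality
$$
|B\widetilde B+\widetilde BB|\ge2c|B|\qquad\text{for symmetric }B,\widetilde B\text{ with }\widetilde B\ge cI. \tag{4.7}
$$
It follows by testing on an eigenvector of $B$ whose eigenvalue has the largest modulus.

In the new coordinates, $A'=s\Sigma\operatorname{diag}(G_1,G_2)$ with symmetric blocks. Differentiating $C_1=ZC_2^{-1}Z$ along $m$ gives
$$
G_1-G_2=\widehat HD+D\widehat H,\qquad \widehat H=\Phi^TH_n\Phi.
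$$
Consequently,
$$
(A')^-=-\frac s2\begin{bmatrix}0&G_1-G_2\\G_1-G_2&0\end{bmatrix}
$$
is symmetric, and $|(A')^-|\ge c|H_n|$ by (4.7). The matrix $AR_\varepsilon$ is complex-linear and has a bounded inverse. Hence $X^-$ is symmetric and $|X^-|\ge c|H_n|$.

By (4.2) and (4.5), $\varepsilon|XW+WX^T|\le C(d_n+e_n)$. The antilinear part of $XW+WX^T$ is
$$
X^-W^++W^+X^-+O(|A'||W^-|).
$$
Applying (4.7) again, we find
$$
\varepsilon|H_n|\le C\big(d_n+e_n+\varepsilon|A'||W^-|\big).
$$
If $|A'|\ge\varepsilon$, the last term is at most $C|A'|^2\le Ce_n$. If $|A'|<\varepsilon$, then (4.6) bounds it by $C(d_n+e_n+|A'|^2)$. In both cases
$$
\varepsilon|H_n|\le C(d_n+e_n),
$$
and so $\varepsilon\sum_n|H_n|\le C$.

Finally, (2.6) and (2.7) give
$$
V_h(a)\le\int_a^L|g'|\,dx+C\le2\sum_{n=n_0}^{n_1}|H_n|+C.
$$
Here the two uncovered end intervals have length $O(h)$, and $|g'|\le C/h$ on them. ∎

A large transfer matrix can trap a wave, but the wave must also satisfy the clamped condition. We arrange this under the following hypothesis at the clamp: for some $C_0,\vartheta>0$,
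$$
|M(x)-M(0)|\le C_0x^\vartheta\ \text{ a.e.},\qquad \gamma(0)\ne0. \tag{4.8}
$$

**Lemma 4.3.** *Assume (4.8). For large $N$ there is an integer $n_*=O(\log^4N)$ with the following property. For each $y\in\mathbb R^4$, the odd nodes in $(0,4n_*h)$ can be moved by at most $h/\log N$ so that, for some $f\in\mathbb R^2$,*
$$
|T_{4n_*}\cdots T_1(0,f)-y|\le o(1)|y|.
$$
*The factor $o(1)$ tends to zero as $N\to\infty$, uniformly in $y$.*

*Proof.* First freeze the coefficients at $M(0)$. The symmetric matrix $C_1^{-1/2}C_2C_1^{-1/2}$ has a nonzero off-diagonal entry, so $\lambda_1\ne\lambda_2$. By (4.1),
$$
\frac{\psi_k''(0)}{\psi_k'(0)}=-\frac{2t_k^2(1-t_k^2)}{(1+t_k^2)^2},
$$
and the right side is strictly monotone for $0<t_k\le1/2$. Hence, for $\psi=(\psi_1,\psi_2)$, the vectors $\psi'(0)$ and $\psi''(0)/2$ form a basis of $\mathbb R^2$.

Put $r=(\log N)^{-2}$ and consider the map
$$
(b_1,b_2)\mapsto\psi(rb_1)+\psi(rb_2),\qquad (b_1,b_2)\in[0,1]^2.
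$$
Subtract $2\psi(0)$, express the result in the above basis, and divide its two coordinates by $r$ and $r^2$. The resulting map converges in $C^1$ to $(b_1+b_2,\ b_1^2+b_2^2)$, which is a local diffeomorphism at $(1/3,2/3)$. By the inverse function theorem, the image of the original map contains a disc of radius $c'r^2$, with $c'>0$ independent of $N$.

Let $n_*=\lceil2\pi/(c'r^2)\rceil$. Use $n_*$ double cells with $\tau=\sqrt{rb_1}$ and $n_*$ with $\tau=\sqrt{rb_2}$. Their frozen product can rotate the two modal amplitudes by any prescribed angles modulo $2\pi$. The vectors $(0,f)$ are exactly those with real amplitudes. A suitable frozen product therefore maps some $(0,f)$, with $|f|\le C|y|$, to $y$.

The frozen factors are isometries for $S(M(0))$. By (2.5) and (4.8), their distances from the true factors add up to $O(n_*(n_*h)^\vartheta)=o(1)$. So the true product differs from the frozen one by $o(1)$. ∎

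**Theorem 4.4 (Necessity of the Mesh Condition).** *Assume (1.2), (1.3) and (4.8), and let $k_1,k_2>0$. If the scheme tolerates $(\varepsilon_N)$, then*
$$
\sup_N\varepsilon_NV_{L/N}(a)<\infty\qquad\text{for every }a\in(0,L).
$$
*This holds even if uniform decay is required only on the meshes obtained from the uniform mesh by moving its odd interior nodes by at most $\varepsilon_Nh$.*

*Proof.* Uniform decay provides a common time $t_*$ in Lemma 4.1. Suppose that $\varepsilon_NV_h(a)\to\infty$ along a subsequence. By Lemma 2.3, $\varepsilon_N\ge1/\log N$ for its large members.

Fix $\Gamma>1$. For large $N$ in the subsequence, Lemma 4.2 provides a product
$$
P=P_n(\tau_n)\cdots P_{n_0}(\tau_{n_0})
$$
with $|P|>\Gamma$. Taking $n$ minimal also ensures $|P|\le C\Gamma$. By (2.4), there is a unit vector whose image under $P$ has norm less than $1/\Gamma$.

Prescribe this vector at the left end of $\mathcal D_{n_0}$. Continue it by (2.3) to the right up to $L$, and to the left down to $4n_*h$, using uniform cells outside $\mathcal D_{n_0},\dots,\mathcal D_n$. Lemma 3.2 for the uniform mesh gives
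$$
c\le|y_j|\le C\quad(4n_*h\le x_j\le a),\qquad |y_N|\le C/\Gamma, \tag{4.9}
$$
with constants independent of $\Gamma$ and $N$.

Choose the first $4n_*$ cells by applying Lemma 4.3 to $y_{4n_*}$. Replace $y$ by the solution of (2.3) that starts from the corresponding vector $(0,f)$. Since $\Gamma$ is fixed, this changes the vectors in (4.9) by $o(1)$. Thus (4.9) persists for large $N$ with adjusted constants, and now $u_0=0$.

On uniform cells, $|y_{j-1/2}|\ge c|y_{j-1}|$ because $s$ is fixed. Also $n_*h\to0$. Lemma 4.1 therefore yields $ca\le Ct_*/\Gamma^2$, which is false for large $\Gamma$. ∎

Combining Theorems 3.3 and 4.4 gives the following criterion.

**Corollary 4.5 (Exact Mesh Tolerance).** *Under the assumptions of Theorem 4.4, suppose also that $V_h=O(1+V_h(a))$ as $h\to0$ for some $a\in(0,L)$. Then the scheme tolerates $(\varepsilon_N)$ if and only if*
$$
\sup_N\varepsilon_NV_{L/N}<\infty.
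$$
*In particular, a constant distortion $\varepsilon\in(0,1/2]$ is tolerated if and only if $Z\in BV(0,L)$.*

The additional hypothesis holds, for instance, if $Z$ has bounded variation near $0$ or has period $L/2$.

**Example 4.6.** Take constant material matrices $C_1^0,C_2^0$ with $\gamma\ne0$. Let $C_1=\chi C_1^0$ and $C_2=C_2^0$, where $\chi$ is the nowhere differentiable Weierstrass function
$$
\chi(x)=1+\frac12\sum_{n\ge1}2^{-n}\cos(2^{n+1}\pi x/L).
$$
Its second differences are bounded by $C\sum_n2^{-n}\min(1,4^nr^2)\le Cr$. It is Hölder continuous and has period $L/2$. Corollary 4.5 therefore applies.

Here $Z$ is a constant matrix times $\sqrt\chi$, and
$$
\frac{\chi(x+h)-\chi(x)}h=-\frac\pi L\sum_{2\le2^n\le N}\sin(2^{n+1}\pi x/L)+O(1).
$$
The $L^1$ and $L^2$ norms of a lacunary sum over a period are comparable [20, Chapter V, §8]. Hence $V_h\asymp\sqrt{\log N}$, and the scheme tolerates $(\varepsilon_N)$ exactly when
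$$
\varepsilon_N=O\big((\log N)^{-1/2}\big).
$$

### 4.2. Optimality of the Zygmund Condition on Uniform Meshes

The next construction is a discrete version of the resonant coefficients in [6, 7].

**Theorem 4.7 (Sharpness of the Material Condition).** *Let $\varpi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\varpi(r)/r\to\infty$ as $r\to0$. There is a beam satisfying (1.2) and*
$$
|M(x+r)-M(x)|\le\varpi(r),\qquad 0\le x<x+r\le L,
$$
*for which (2.1) is not uniformly exponentially stable on uniform meshes, whatever the gains $k_1,k_2>0$.*

*Proof.* Starting from a homogeneous beam $M^0$, put
$$
C_1=(1+\zeta)C_1^0,\qquad C_2^{-1}=(1-\zeta)(C_2^0)^{-1},\qquad \zeta=\sum_{n\ge1}\zeta_n.
$$
The function $\zeta_n$ vanishes outside $\mathcal J_n=(L/2+2^{-n-1}L,\ L/2+2^{-n}L)$, and on this interval
$$
\zeta_n(x)=\tfrac\pi2\,b_n\ell_n\sin(\pi x/\ell_n),\qquad \ell_n=L/N_n.
$$
We choose $b_n>0$ and strictly increasing powers of two $N_n\ge2^{n+2}$ inductively. Once $b_n$ is fixed, every sufficiently large $N_n$ gives $|\zeta_n|\le1/2$ and
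$$
|\zeta_n(x+r)-\zeta_n(x)|\le5b_n\min(r,\ell_n)\le2^{-n}\varpi(r)/|M^0|\qquad\text{for all }r>0.
$$
This ensures (1.2) and the stated modulus of continuity.

Consider the uniform mesh with $N_n$ cells. The ends of $\mathcal J_n$ are even nodes. To the left of $\mathcal J_n$, all cell averages of $\zeta$ vanish. On $\mathcal J_n$, they alternate between $b_n\ell_n$ and $-b_n\ell_n$. To the right of $\mathcal J_n$, only the Lipschitz function $\zeta_1+\dots+\zeta_{n-1}$ contributes. By Lemma 3.2, the transfer matrix across this last part is bounded by a number $\Gamma_{n-1}$ that is independent of $b_n$, $N_n$ and the frequency.

Choose $\omega$ so that $s=\omega\ell_n/2$ satisfies $s\lambda_1\sqrt{1-b_n^2\ell_n^2}=1$, where $\lambda_1$ belongs to $M^0$. The first modal plane of $M^0$ is invariant under all transfer matrices. In its coordinates $(\operatorname{Im}\xi_1,\operatorname{Re}\xi_1)$, two consecutive cells of $\mathcal J_n$ have the transfer matrices
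$$
\begin{bmatrix}0&\varrho^{-1}\\-\varrho&0\end{bmatrix},\qquad \begin{bmatrix}0&\varrho\\-\varrho^{-1}&0\end{bmatrix},\qquad \varrho^2=\frac{1+b_n\ell_n}{1-b_n\ell_n}.
$$
As $N_n\to\infty$ with $b_n$ fixed, the transfer matrix across $\mathcal J_n$ is therefore
$$
\pm\operatorname{diag}\big(e^{b_n|\mathcal J_n|},\ e^{-b_n|\mathcal J_n|}\big)+o(1).
$$
Each cell to the left of $\mathcal J_n$ rotates the plane by $\pi/2+O(b_n^2\ell_n^2)$. There is an even number of these cells, so their product is $\pm I+o(1)$.

The solution starting from $\xi=(1,0)$ has $u_0=0$, and it satisfies
$$
\sum_{x_j\le L/2}\ell_n|y_{j-\frac12}|^2\ge c,\qquad |y_{N_n}|\le C\Gamma_{n-1}\big(e^{-b_n|\mathcal J_n|}+o(1)\big),
$$
with $c$ and $C$ depending only on $M^0$ and $L$. Choose first $b_n$ and then $N_n$ so large that $|y_{N_n}|\le1/n$. Later choices do not alter the cell averages on this mesh. By Lemma 4.1, no time $t_*$ can serve for all these meshes. ∎

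## 5. Conclusions & Future Work

On uniform meshes, the ORFD reduction is uniformly exponentially stable for all bounded, uniformly positive material matrices in the integral Zygmund class, and the modulus defining this class is optimal. On distorted meshes, stability is governed by the product $\varepsilon V_h$. Under the hypotheses at the clamp in Corollary 4.5, boundedness of this product is necessary and sufficient for uniform decay over all meshes with the given distortion. Small node displacements, which are harmless for homogeneous beams, can thus destroy uniform decay for rough ones.

Several questions remain open. The constants in (3.3) have not been optimized. The exact tolerance is not determined when the roughness concentrates at the clamp or when (4.8) fails. Theorem 4.4 concerns the worst mesh of a given distortion, and random or smoothly graded meshes may behave better. The corresponding thresholds for fully discrete schemes and for higher-order Gauss collocation are also left for future work.
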